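# An exp(Θ(m²)) Iteration Count for a Derivative Interpolating Subspace Framework on a Random Quadratic Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-sided subspace framework of Aziz, Mengi, and Voigt for the eigenvalue of a nonlinear matrix-valued function closest to a target. Its authors report convergence difficulties for large values of the partition parameter $m$ and leave the cause open. We construct a random quadratic eigenvalue problem, not depending on $m$, on which such difficulties provably occur in exact arithmetic. The wanted eigenvalue is well conditioned and lies at a small distance $\delta$ from the target, while all other eigenvalues lie at distance one. If the problem is large enough relative to the parameters of the method, the following holds with probability at least $0.9$. One iteration suffices when $m\le c\delta^{-2}$, whereas for $m\ge C\delta^{-2}$ the number of iterations lies between $\exp(c\delta^4m^2)$ and $\exp(C\delta^2m^2)$. The main tool is a comparison inequality for the probability that a random holomorphic function has no zero in a disk.

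## 1. Introduction

Subspace methods for a large nonlinear eigenvalue problem $T(\lambda)v=0$ solve a sequence of small projected problems. The framework of Aziz, Mengi, and Voigt [1, Section 3] splits the $n\times n$ function $T$ into blocks $T_{ij}$, with $T_{22}$ of size $m\times m$. It takes a target $\lambda_0=\tau$ and an interpolation parameter $q\ge2$. At iteration $\ell\ge1$, the columns of $V_\ell$ form a basis for the ranges of the derivatives of orders $0,\dots,q-1$ of $T_{11}^{-1}T_{12}$ at $\lambda_0,\dots,\lambda_{\ell-1}$. The rows of $W_\ell^*$ are obtained in the same way from $T_{21}T_{11}^{-1}$. Then $\lambda_\ell$ is the eigenvalue closest to $\tau$ of
$$T_\ell(s):=\operatorname{diag}(W_\ell^*,I_m)\,T(s)\,\operatorname{diag}(V_\ell,I_m).$$

Quadratic convergence is established in [1] under non-degeneracy assumptions, provided consecutive iterates are close to an eigenvalue. That result does not distinguish between values of $m$, and a larger $m$ yields larger subspaces. Yet [1, Section 6.2.4] reports, in experiments with quadratic problems, that convergence is dependable for small $m$ and sometimes troublesome for large $m$. An explanation is left for future work.

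We show that this effect can be exponentially large, so that no iteration bound polynomial in $m$ holds even for well-conditioned quadratic problems. Let $\tau=0$ and
$$T(s):=(X-sI)\,U\,(Y-sI),\tag{1.1}$$
where $U$ is a Haar distributed unitary matrix and, with $\vartheta=e^{\pi \mathrm i/n}$,
$$X=\operatorname{diag}(\vartheta^2,\vartheta^4,\dots,\vartheta^{2n}),\qquad Y=\operatorname{diag}(\vartheta,\vartheta^3,\dots,\vartheta^{2n-3},\lambda_*).$$
We assume $0<\delta:=|\lambda_*|<1$. All eigenvalues are simple, and all but $\lambda_*$ have modulus one. For $|s|<1$, the block $T_{11}(s)$ is almost surely invertible, and
$$\|T(s)\|\le4,\qquad \sigma_{\min}(T(s))\ge(1-|s|)\min\{1-|s|,\ |s-\lambda_*|\}.\tag{1.2}$$

Let $\iota$ be the first index with $\lambda_\iota=\lambda_*$, where ties between closest eigenvalues are broken by the smallest argument. For $\delta$ below an absolute constant and $n$ sufficiently large, we prove that, with probability at least $0.9$,
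$$\iota=1\ \text{ if } m\le\delta^{-2}/25,\qquad e^{c\delta^4m^2}\le\iota\le e^{C\delta^2m^2}\ \text{ if } m\ge C\delta^{-2}.$$
The delay is not due to poor approximation, since $\lambda_*$ is an exact eigenvalue of every $T_\ell$. It is caused by spurious eigenvalues near the target. Interpolation removes the one selected, but the next reduced problem almost always has another.

It is known that a matrix can be tailored to produce prescribed Ritz values [6, 7]. Here, in contrast, one problem serves all $m$, and the conclusion holds for most $U$. For extreme eigenvalues of symmetric matrices, larger random blocks make Krylov methods more reliable [15]. The closest recent work is that of Shao [13], who shows that a Gaussian Petrov–Galerkin projection retains a good approximation of a simple eigenpair, but does not treat its selection among the Ritz pairs. Our model for the spurious eigenvalues is suggested by Krishnapur's random matrix-valued analytic functions [10]. Probabilities of zero-free disks have been studied for scalar Gaussian series, see [3] and its references. We need such estimates for determinants, uniformly over adaptively chosen interpolation points, and derive them from the Ohsawa–Takegoshi theorem [12].

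**Outline.** Section 2 expresses the spurious eigenvalues through a nearly Gaussian matrix. Section 3 proves the comparison inequality. The lower and upper bounds on $\iota$ follow in Sections 4 and 5.

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\rho_0\le1/20$ is a sufficiently small absolute constant. Gaussian matrices have independent standard complex normal entries, and $\sigma_j$ is the $j$th largest singular value. We follow $L$ iterations and assume
$$n\ge(qmL)^3.\tag{1.3}$$
We may also assume that $n$ exceeds an absolute constant, since the probability bounds are otherwise vacuous.

## 2. The Reduced Problems

### 2.1. The Projection Subspaces

Partition $X=\operatorname{diag}(X_1,X_2)$, $Y=\operatorname{diag}(Y_1,Y_2)$, and $U$ like $T$. Identify $\mathbb C^{n-m}$ with the leading coordinates, and let $\mathcal E$ be its orthogonal complement. Almost surely all four blocks of $U$ have full rank. Each of
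$$b:=U_{21}^*(U_{21}U_{21}^*)^{-1/2},\qquad \tilde b:=U_{12}(U_{12}^*U_{12})^{-1/2}$$
is a Haar distributed $(n-m)\times m$ isometry. The matrix $U$ maps $\operatorname{Ran}b\oplus\mathcal E=\mathcal E+U^*\mathcal E$ onto $\operatorname{Ran}\tilde b\oplus\mathcal E$. Given $\mathcal F_0:=\sigma(U_{12},U_{21},U_{22})$, its restriction to the orthogonal complements is a Haar unitary map $U'$ of dimension $n'=n-2m$.

At iteration $\ell$, put $r=q\ell$ and $N=rm$. Let $p_1,\dots,p_r$ list $\lambda_0,\dots,\lambda_{\ell-1}$, each $q$ times, so that $p_1=p_2=0$. Define
$$\omega_j(z)=\prod_{i\le j}(z-p_i),\qquad B(z)=\prod_{i\le r}\frac{z-p_i}{1-\bar p_iz},\qquad \mathcal R_j=\{f/\omega_j: f\in\mathbb C[z]^m,\ \deg f\le j\}.$$
For $g\in\mathcal R_r$, let $\|g\|$ be the normalized $L^2$ norm on the unit circle. Let $g\circ b:=\sum_i g_i(Y_1)b_i$, where $b_i$ is the $i$th column of $b$.

Unitarity gives $U_{11}^{-1}U_{12}=-U_{21}^*U_{22}^{-*}$, and hence
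$$T_{11}(s)^{-1}T_{12}(s)=-(Y_1-sI)^{-1}U_{21}^*U_{22}^{-*}(Y_2-sI).$$
If the interpolation points are distinct points of the unit disk other than $\lambda_*$, partial fractions therefore give
$$\operatorname{Ran}V_\ell=\{g\circ b: g\in\mathcal R_r,\ g(\infty)=0\}.\tag{2.1}$$
Transposing $T$ gives the left counterpart of this and the subsequent statements, with $(X_1,\overline{\tilde b})$ in place of $(Y_1,b)$.

**Lemma 2.1 (Norm equivalence).** *On an $\mathcal F_0$-measurable event of probability at least $1-Cn^{-1/3}$, the inequalities*
$$\tfrac12\|g\|\le\|g\circ b\|\le2\|g\|\qquad(g\in\mathcal R_r)$$
*and their left counterparts hold for all $r\le qL$ and all poles with $|p_i|\le1/4$.*

*Proof.* Let $d=3qL+6$, and let $\mathcal G$ be the Gram matrix of $[b,Y_1^{-1}b,\dots,Y_1^{1-d}b]$. With $k=n-m$ and $0<j<d$, we have $|\operatorname{tr}Y_1^j|\le m$ and
$$\mathbb E|b_1^*Y_1^jb_1|^2=\frac{|\operatorname{tr}Y_1^j|^2+k}{k(k+1)},\qquad \mathbb E|b_1^*Y_1^jb_2|^2\le\frac1{k-1}.$$
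Thus $\mathbb E\|b^*Y_1^jb\|_F^2\le Cm^2/n$. As $\mathcal G$ is block Toeplitz, $\|\mathcal G-I\|\le2\sum_{0<j<d}\|b^*Y_1^jb\|$, so
$$\mathbb E\|\mathcal G-I\|^2\le Cd^2m^2/n\le Cn^{-1/3}.\tag{2.2}$$

Suppose $\|\mathcal G-I\|\le1/4$, and write $g=\sum_{j\ge0}g^{[j]}z^{-j}$. The function $Bg$ belongs to the Hardy space $H^2$ and has norm $\|g\|$. On $|z|=1/2$ we have $|B|\ge8^{-r}$, so $\|g(z)\|\le2\cdot8^r\|g\|$ there. Cauchy's estimate yields $\sum_{j\ge d}\|g^{[j]}\|\le\|g\|/16$. The terms with $j<d$ are controlled by $\mathcal G$, and the claim follows from the triangle inequality. ∎

From now on we condition on $\mathcal F_0$ and assume this event.

### 2.2. Spurious Eigenvalues

Apply Gram–Schmidt to the columns of $\omega_j(Y_1)^{-1}b$ for $j=0,\dots,r$. The result is a sequence of orthonormal blocks $\varphi_j\circ b$, where $\varphi_0=I_m$ and the columns of $\varphi_j$ lie in $\mathcal R_j$. Listing the newest blocks first, set
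$$\Phi=[\varphi_r\circ b,\dots,\varphi_1\circ b],\qquad a(s)=B(s)[\varphi_r(s),\dots,\varphi_1(s)].$$
Denote the left counterparts by $\overline{\tilde\Phi}$ and $\tilde a(s)^T$. Then $a$ and $\tilde a$ are holomorphic in the unit disk, of sizes $m\times N$ and $N\times m$. With $\nu=(n'-2qmL)^{1/2}$, define
$$\Gamma=\nu\tilde\Phi^*U'\Phi,\qquad \Delta(s)=\nu^{-1}B(s)^2\,b^*U_{11}^*\tilde b,\qquad M(s)=\begin{bmatrix}\Gamma&\tilde a(s)\\ a(s)&-\Delta(s)\end{bmatrix}.$$
For invertible $\Gamma$, the matrix $M(s)$ is singular exactly when
$$F(s):=a(s)\Gamma^{-1}\tilde a(s)+\Delta(s)$$
is singular. We attach the index $\ell$ to these objects when needed.

**Lemma 2.2 (Spectrum of the reduced problem).** *Suppose that (2.1) and its left counterpart hold, and that $\Gamma$ is invertible. The eigenvalues of $T_\ell$ in the open unit disk are $\lambda_*$ and the zeros of $\det F$.*

*Proof.* The eigenvector $e_n$ of $\lambda_*$ lies in $\mathcal E$, so $T_\ell(\lambda_*)$ is singular. Let $s\ne\lambda_*$. Multiplication by $z-s$ maps the functions in (2.1) onto the elements of $\mathcal R_r$ whose numerators vanish at $s$. Hence $(Y-sI)\operatorname{diag}(V_\ell,I)$ is injective, with range
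$$\{\Phi v+bu+e:\ a(s)v+B(s)u=0,\ e\in\mathcal E\}.$$
By the left counterpart, $\operatorname{diag}(W_\ell^*,I)(X-sI)$ annihilates $y$ if and only if $y\perp\mathcal E$ and
$$\tilde\Phi^*y=\tilde a(s)x,\qquad \tilde b^*y=B(s)x$$
for some $x\in\mathbb C^m$. This $x$ is unique, since evaluation of the numerators at $s$ is surjective.

For $y=U(\Phi v+bu+e)$, these conditions say that $v=\nu\Gamma^{-1}\tilde a(s)x$ and $bu+e=B(s)U^*\tilde bx$. The constraint $a(s)v+B(s)u=0$ becomes $F(s)x=0$. ∎

The functions $a$ and $\tilde a$ are dominated by their newest blocks. To express this, let $E_0$ and $E$ consist of the first $m$ and the first $2m$ columns of $I_N$, and let
$$D=\operatorname{diag}(I_m,I_m,2^{-1}I_m,\dots,2^{2-r}I_m).$$
Note that $DE=E$, $\|D\|=1$, and $\|D\|_F^2\le3m$.

**Lemma 2.3 (Dominance of the newest blocks).** *Suppose that all $|p_i|$ and $|s|$ are at most $\rho\le\rho_0$. With $\varepsilon=C\rho$, we have*
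$$\begin{bmatrix}a(0)\\a'(0)\end{bmatrix}=JE^*+RD,\qquad a(s)=a_0(s)E_0^*+R_0(s)D,$$
*where $RE=0$, $R_0(s)E_0=0$, $\|R\|,\|R_0(s)\|\le\varepsilon$, and the singular values of the square matrices $J$ and $a_0(s)$ lie in $[1/3,3]$. The same holds for $\tilde a^T$. Moreover, $\sqrt N\|\Delta(s)\|\le\varepsilon$ and $\Delta(0)=\Delta'(0)=0$.*

*Proof.* By Lemma 2.1, the map $(v,u)\mapsto f=av+Bu\in H^2$ distorts norms by at most a factor of two. Its range $B\mathcal R_r$ contains all linear vector polynomials, because $p_1=0$. Hence $(v,u)\mapsto(f(0),f'(0))$ has singular values in $[1/2,2]$, and $(v,u)\mapsto f(s)$ has singular values in $[1/2,3]$.

For $1\le i\le r$, the block $B\varphi_{r-i}$ is divisible in $H^2$ by the Blaschke product with zeros $p_{r-i+1},\dots,p_r$. Its value at $s$ thus has norm at most $C(3\rho)^i$, and its derivative at $0$ has norm at most $Ci\rho^{i-1}$. Multiply these bounds by $2^{i-1}$ and sum over $i\ge1$ and $i\ge2$, respectively. Both sums are at most $C\rho$, which proves the two decompositions. The claims on $\Delta$ follow from $\nu\ge\sqrt N$ and $p_1=p_2=0$. ∎

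### 2.3. A Gaussian Model for the Iteration

Fix $\rho\le\min\{\rho_0,\delta\}$. We say that step $\ell$ has a *hole* if $\det M_\ell$ has no zero in $|s|\le\rho$.

To keep all $L$ steps defined, we use auxiliary points. Let $\mu_0=0$, build $M_\ell$ from $\mu_0,\dots,\mu_{\ell-1}$, and let $\mu_\ell$ be the zero of $\det M_\ell$ of least modulus, with the same rule for ties. If there is a hole, or if the determinant vanishes identically, put $\mu_\ell=0$. The construction of $M_\ell$ allows repeated points.

The matrix $\Gamma_{\ell-1}$ is a trailing principal submatrix of $\Gamma_\ell$. The functions $a,\tilde a,\Delta$ of step $\ell$ depend only on $\Gamma_{\ell-1}$. The whole process is therefore a function of $\Gamma_L$, and this function makes sense for any matrix. By the *Gaussian model* we mean the process obtained from a Gaussian $\Gamma_L$. Since $q\ge2$, the first $2m$ rows and columns of $\Gamma_\ell$ are then independent of $a,\tilde a,\Delta$.

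**Lemma 2.4 (Gaussian model).**

**(i)** *The density of $\Gamma_L$ is at most $e^4$ times the Gaussian density.*

**(ii)** *Almost surely, $\lambda_\ell=\mu_\ell$ for all $\ell<\iota$ that precede the first hole. If $\rho<\delta$, then $\iota$ does not precede the first hole. If $\rho=\delta$, then $\iota$ is no later than the first hole.*

*Proof.* **(i)** Represent $U'$ in orthonormal bases that end with $\Phi_\ell$ and $\tilde\Phi_\ell$. For $\ell=1$ this gives a Haar matrix. Passing to $\ell+1$ multiplies it on both sides by unitary matrices of the form $\operatorname{diag}(Q,I_N)$, which can be chosen as functions of its trailing corner $\Gamma_\ell/\nu$. The conditional law of a Haar matrix given this corner is invariant under such multiplications. By induction, $\Gamma_L/\nu$ is a corner of a Haar matrix.

For $N=qmL$, this corner has the density [4]
$$\pi^{-N^2}\prod_{j=1}^N\frac{(n'-j)!}{(n'-N-j)!}\ \det(I-ZZ^*)^{n'-2N},\qquad\|Z\|<1.$$
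The product is at most $(n')^{N^2}$, and $\det(I-ZZ^*)\le e^{-\|Z\|_F^2}$. After scaling by $\nu$, the ratio to the Gaussian density is at most $(n'/\nu^2)^{N^2}\le e^{2N^3/\nu^2}\le e^4$.

**(ii)** Any $s$ with $|s|\le\rho$ that is determined by $\Gamma_{\ell-1}$ satisfies
$$\det M_\ell(s)\ne0\quad\text{almost surely}.\tag{2.3}$$
Indeed, in the Gaussian model fix the trailing block $G$ of $\Gamma_\ell$ of size $N-m$, which is almost surely invertible. For $\Gamma_\ell=\operatorname{diag}(tI_m,G)$ we get $F(s)=t^{-1}a_0(s)\tilde a_0(s)+O(1)$, which is invertible for small $t$. So $\det M_\ell(s)$ is a nonzero polynomial in the remaining entries, and (i) gives (2.3).

Before the first hole, the points $\mu_\ell$ are thus distinct and different from $\lambda_*$. The assertions now follow inductively from Lemma 2.2. ∎

## 3. Zeros of Gaussian Determinants

We use the Ohsawa–Takegoshi theorem [12] in the form of [2, Theorem 1]. Let $\mathbb D$ be the unit disk, let $\Omega\subset\mathbb D\times\mathbb C^d$ be pseudoconvex, and let $\phi$ be plurisubharmonic on $\Omega$. Every holomorphic $f$ on the slice $\Omega_0=\{\zeta:(0,\zeta)\in\Omega\}$ has a holomorphic extension $\hat f$ with
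$$\int_\Omega|\hat f|^2e^{-\phi}\le\pi\int_{\Omega_0}|f|^2e^{-\phi}.$$
Comparing an integral with one over a slice in this way is a familiar device in complex analysis, see for instance [5]. Here it shows that replacing a random function by a tangent model can only make a zero-free disk more likely.

**Theorem 3.1 (Comparison with the tangent model).** *Let $h$ be holomorphic on $\mathbb D\times\mathbb C^d$, let $0<\rho<1$, and let $\zeta\in\mathbb C^d$ be Gaussian. Then*
$$\mathbb P\{h(s,s\zeta)\ne0\ \text{ for all }|s|\le\rho\}\le\mathbb P\{h(0,s\zeta)\ne0\ \text{ for all }|s|\le\rho\}.$$

*Proof.* We may assume $h(0,0)\neq0$. Let $\gamma$ be the Gaussian measure, let $\mathcal H$ be the event on the left, and set
$$\Omega=\{(w,\zeta)\in\mathbb D\times\mathbb C^d: h(sw,s\zeta)\ne0\ \text{ for all }|s|\le\rho\}.$$
This set is open by compactness. It is an intersection of complements of zero sets of holomorphic functions on $\mathbb D\times\mathbb C^d$, so it is pseudoconvex. It is mapped into itself by all scalars of modulus at most one. Its slice $\Omega_0$ is the event on the right.

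Extend $f=1$ with the weight $\phi=\|\zeta\|^2$. For $(w,\zeta)\in\Omega$, the mean of $|\hat f(tw,t\zeta)|^2$ over $|t|=1$ is at least $|\hat f(0,0)|^2=1$. By rotation invariance,
$$(\text{area}\times\gamma)(\Omega)\le\pi\gamma(\Omega_0).$$
If $\zeta\in\mathcal H$ and $|w|<1$, then $(w,w\zeta)\in\Omega$. Also $\gamma(w\mathcal H)\ge|w|^{2d}\gamma(\mathcal H)$. Integration over $w$ gives $\gamma(\mathcal H)\le(d+1)\gamma(\Omega_0)$.

Apply this last inequality to $\prod_{i=1}^kh(s,\eta_i)$ on $\mathbb D\times\mathbb C^{kd}$. It yields $\gamma(\mathcal H)^k\le(kd+1)\gamma(\Omega_0)^k$. Take $k$th roots and let $k\to\infty$. ∎

**Lemma 3.2 (Gaussian rows).** *Let $H(s)\in\mathbb C^{m\times(N+m)}$ and $\mathcal N(s)\in\mathbb C^{N\times(N+m)}$ be holomorphic in $\mathbb D$, with $H(0)=0$ and $\operatorname{rank}\mathcal N(0)=N$. Let $K(s)$ be a holomorphic basis of $\ker\mathcal N(s)$ near $0$. Suppose its first $N$ rows $\Psi(s)$ satisfy*
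$$\Psi(0)^*\Psi(0)=I,\qquad\Psi(0)^*\Psi'(0)=0,\qquad\sigma_j(\Psi'(0))\ge\beta$$
*for some $j\le m$ and $0<\beta\le1$. If $G$ is an $m\times N$ Gaussian matrix and $\rho<1$, then*
$$\mathbb P\left\{\det\begin{bmatrix}[G,\,0]+H(s)\\ \mathcal N(s)\end{bmatrix}\ne0\ \text{ for all }|s|\le\rho\right\}\le e^{-j^2\beta^4\rho^4/64}.$$

*Proof.* Complete $\Psi(0)$ by $\Psi_\perp$ to a unitary matrix, and write $G=Z_0\Psi(0)^*+\zeta\Psi_\perp^*$ with independent Gaussian $Z_0,\zeta$. The matrix $[\Psi_\perp^*,0]$ vanishes on $\ker\mathcal N(0)$, so it equals $\Lambda\mathcal N(0)$ for some $\Lambda$. Subtracting $\zeta\Lambda\mathcal N(s)$ from the first rows turns them into
$$Z_0[\Psi(0)^*,0]+H(s)-s\zeta\,\Lambda\,\frac{\mathcal N(s)-\mathcal N(0)}s.$$
Given $Z_0$, the determinant therefore has the form $h(s,s\zeta)$. Since $\mathcal N'(0)K(0)=-\mathcal N(0)K'(0)$, the function $h(0,\eta)$ is a nonzero constant times $\det(Z_0+\eta\Psi_\perp^*\Psi'(0))$.

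By Theorem 3.1 and a singular value decomposition, it suffices to treat $\det(Z_0+sZ_1\Sigma)$. Here $Z_1$ is Gaussian and $\Sigma$ is diagonal with the singular values of $\Psi'(0)$. With $\Pi=\operatorname{diag}(I_j,0)$, the matrix $Z_1\Sigma$ has the law of
$$\beta Z_1\Pi+Z_2(\Sigma^2-\beta^2\Pi)^{1/2}$$
for an independent Gaussian $Z_2$. A second application of Theorem 3.1, given $Z_0$ and $Z_2$, deletes the second summand. Projecting orthogonally to the last $m-j$ columns of $Z_0$ leaves $\det(G_0+s\beta G_1)$, with independent $j\times j$ Gaussian matrices $G_0,G_1$.

The zeros $z$ of $\det(G_0+zG_1)$ form the spherical ensemble [10, Theorem 3]. As a set, the numbers $|z|^2/(1+|z|^2)$ are distributed like independent $\mathrm{Beta}(i,j+1-i)$ variables, $1\le i\le j$ [9, Theorem 4.7.1]. With $\theta=\beta^2\rho^2/(1+\beta^2\rho^2)$, the probability of no zero is therefore
$$\prod_{i=1}^j\mathbb P\{\mathrm{Bin}(j,\theta)\le i-1\}.$$
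By Chernoff's bound, at least $j\theta/2$ of these factors are at most $e^{-j\theta/8}$. Finally, $\theta\ge\beta^2\rho^2/2$. ∎

## 4. A Lower Bound on the Number of Iterations

We apply Lemma 3.2 to $m$ of the new rows of $\Gamma$. The task is to obtain a $\beta$ that depends neither on $N$ nor on the earlier iterates.

### 4.1. Singular Value Estimates

The first estimate is of the type proved by Szarek [14].

**Lemma 4.1.** *Let $x_1\le\dots\le x_d$ be the squared singular values of a $d\times(d+\alpha)$ Gaussian matrix, where $\alpha\ge0$. Then*
$$\mathbb P\{x_j\le t\}\le\left(\frac{C(d+\alpha)t}{(j+\alpha)^2}\right)^{j(j+\alpha)}.$$

*Proof.* The joint density is $Z_{d,\alpha}^{-1}\prod_{i<l}(x_l-x_i)^2\prod_ix_i^\alpha e^{-x_i}$, where $Z_{d,\alpha}=\prod_{i=0}^{d-1}i!\,(i+\alpha)!$. Use $(x_l-x_i)^2\le x_l^2$ for $i\le j<l$, and integrate $x_1,\dots,x_j$ over $[0,t]$. The probability is at most
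$$t^{j(j+\alpha)}\frac{Z_{d-j,\alpha+2j}}{Z_{d,\alpha}}\le\frac{(2(d+\alpha)t)^{j(j+\alpha)}}{\prod_{i=\alpha}^{\alpha+2j-1}i!}.$$
By log-convexity and Stirling's formula, the denominator is at least $(c(j+\alpha))^{2j(j+\alpha)}$. ∎

Operator norm bounds on $\Gamma^{-1}$ fail too often for our purpose, so we allow a small fraction of exceptional directions.

**Lemma 4.2.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $m\ge100$, and let $\Gamma$ be Gaussian of size $N=rm\ge2m$. With probability at least $1-Ce^{-cm^2}$, there are subspaces $\mathcal S\subset\mathbb C^N$ and $\mathcal S'\subset\mathbb C^{2m}$, each of codimension at most $m/8$, such that $E\mathcal S'\subset\mathcal S$ and*

**(i)** *$\sqrt m\|\Gamma^{-1}De\|$ and $\sqrt N\|D\Gamma^{-1}De\|$ are at most $\kappa\|e\|$ for $e\in\mathcal S$;*

**(ii)** *$\sqrt m\|\Gamma^{-1}Ez\|$ and $\sqrt N\|E^*\Gamma^{-1}Ez\|$ are at least $\|z\|/\kappa$ for $z\in\mathcal S'$.*

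*Proof.* Let $k=\lfloor m/100\rfloor$ and $t_k(A)=(\sum_{i>k}\sigma_i(A)^2)^{1/2}$. Each probabilistic estimate below fails with probability at most $Ce^{-cm^2}$.

**(i)** Lemma 4.1 and a union bound give $x_j\ge cj^2/N$ for all $j>k$. Hence $t_k(\Gamma^{-1})\le C\sqrt{N/m}$.

For a fixed $A$ and a Haar unitary $Q$ of size $N$, we claim that
$$t_{2k}(AQD)\le3\sqrt{m/N}\,t_k(A).\tag{4.1}$$
Remove the $2k$ leading singular triplets of $A$ to obtain $A_0$. Then $t_{2k}(AQD)\le\|A_0QD\|_F$. The latter has mean square at most $3m\,t_k(A)^2/N$. As a function of $Q$, it has Lipschitz constant at most $\|A_0\|\le t_k(A)/\sqrt k$ in the Frobenius norm. A $1$-Lipschitz function of $Q$ exceeds its mean by $t$ with probability at most $e^{-cNt^2}$ [11, Theorem 5.17]. This proves (4.1).

By unitary invariance, we may apply (4.1) to $\Gamma^{-1}$, and then to $(\Gamma^{-1}D)^*$ with $2k$ in place of $k$. We obtain $t_{2k}(\Gamma^{-1}D)\le C$ and $t_{4k}(D\Gamma^{-1}D)\le C\sqrt{m/N}$. Consequently,
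$$\sigma_{3k+1}(\Gamma^{-1}D)\le C/\sqrt m,\qquad\sigma_{5k+1}(D\Gamma^{-1}D)\le C/\sqrt N.$$
This yields $\mathcal S$ with codimension at most $8k$.

**(ii)** Let $Z$ be a uniformly random orthonormal basis of the kernel of the last $N-2m$ rows of $\Gamma$. Then $\Theta=E^*\Gamma Z$ is Gaussian, and $\Gamma^{-1}E=Z\Theta^{-1}$. Moreover, $Z$ has the law of $G(G^*G)^{-1/2}$ for an $N\times2m$ Gaussian $G$.

Chi-square tail bounds give $\|\Theta\|_F^2\le8m^2$ and $\|G\|_F^2\le4Nm$. Together with Lemma 4.1, this shows that all but $k$ singular values of $\Theta^{-1}$, $(G^*G)^{-1/2}$, and $E^*G$ are at least $c/\sqrt m$, $c/\sqrt N$, and $c\sqrt m$, respectively. Thus (ii) holds on a subspace of codimension at most $3k$. Imposing $Ez\in\mathcal S$ raises the codimension to at most $11k\le m/8$. ∎

### 4.2. Stagnation near the Target

We can now prove the main result.

**Theorem 4.3 (Exponential stagnation).** *Apply the framework to (1.1) with $q\ge2$, and assume (1.3). If $0<\rho\le\rho_0$ and $\rho<\delta$, then*
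$$\mathbb P\{|\lambda_1|,\dots,|\lambda_L|\le\rho\}\ \ge\ 1-CLe^{-c\rho^4m^2}-Cn^{-1/3}.$$

*Proof.* By Lemmas 2.1 and 2.4, it suffices to show that each step of the Gaussian model has a hole with probability at most $Ce^{-c\rho^4m^2}$. We may assume $m\ge100$.

Choose, as a function of $\tilde a(0)$, an $N\times m$ isometry $\xi$ with $\operatorname{Ran}\xi\subset\operatorname{Ran}E$ and $\xi^*\tilde a(0)=0$. Complete it by $\xi_\perp$ to a unitary matrix. After a unitary change of rows, $M$ has the form in Lemma 3.2, with
$$G=\xi^*\Gamma,\qquad H=[0,\ \xi^*\tilde a],\qquad\mathcal N=\begin{bmatrix}\xi_\perp^*\Gamma&\xi_\perp^*\tilde a\\a&-\Delta\end{bmatrix}.$$
Given the last $N-2m$ rows of $\Gamma$, the quantities $\xi,a,\tilde a,\Delta$ are fixed. Hence $G$ is Gaussian and independent of $(H,\mathcal N)$.

By (2.3), $\mathcal N(0)$ has full rank almost surely. If $(0,x)\in\ker\mathcal N(0)$, then $\tilde a(0)x=0$, and so $x=0$. Thus $\Psi(0)$ is injective for any local basis $K$ of the kernel. Multiplying $K$ on the right by a matrix that is affine in $s$, we arrange $\Psi(0)^*\Psi(0)=I$ and $\Psi(0)^*\Psi'(0)=0$. We claim that, on the event of Lemma 4.2,
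$$\sigma_{\lceil m/2\rceil}(\Psi'(0))\ge\beta:=(160\kappa^4)^{-1}.\tag{4.2}$$

For $w\in\mathbb C^m$, write $(v,x)=K(0)w$ and $(v',x')=K'(0)w$. Evaluating $\mathcal NK=0$ and its derivative at $0$ gives, for suitable $u,u'$,
$$\Gamma v=\xi u-\tilde a(0)x,\qquad\Gamma v'=\xi u'-\tilde a(0)x'-\tilde a'(0)x,$$
$$a(0)v=0,\qquad a'(0)v=-a(0)v'.\tag{4.3}$$
By Lemma 2.3, $[\tilde a(0),\tilde a'(0)]=E\tilde J+D\tilde R$. Therefore $\Gamma v=Ez+De$ and $\Gamma v'=Ez'+De'$, where
$$z=E^*\xi u-\tilde J\begin{bmatrix}x\\0\end{bmatrix},\quad e=-\tilde R\begin{bmatrix}x\\0\end{bmatrix},\quad z'=E^*\xi u'-\tilde J\begin{bmatrix}x'\\x\end{bmatrix},\quad e'=-\tilde R\begin{bmatrix}x'\\x\end{bmatrix}.$$
The range of $E^*\xi$ is orthogonal to the first $m$ columns of $\tilde J$. So $\|x\|\le3\|z\|$ and $\|x'\|\le3\|z'\|+9\|x\|$. It follows that
$$\|e\|\le3\varepsilon\|z\|,\qquad\|e'\|\le C\varepsilon(\|z\|+\|z'\|).\tag{4.4}$$

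All these vectors depend linearly on $w$. Restrict $w$ to the subspace, of dimension at least $m/2$, on which $z,z'\in\mathcal S'$ and $e,e'\in\mathcal S$. Take $\rho_0$, and hence $\varepsilon$, small in terms of $\kappa$. Since $a(0)v=0$, Lemmas 2.3 and 4.2 give
$$\sqrt N\|a'(0)v\|=\sqrt N\|(JE^*+RD)v\|\ge\frac13\Big(\frac{\|z\|}\kappa-\kappa\|e\|\Big)-\varepsilon\kappa(\|z\|+\|e\|)\ge\frac{\|z\|}{4\kappa}.$$
They also give
$$\sqrt N\|a(0)v'\|\le4\sqrt N\|Dv'\|\le4\kappa(\|z'\|+\|e'\|)\le5\kappa\|z'\|+\frac{\|z\|}{8\kappa}.$$
The two left-hand sides are equal by (4.3), so $\|z'\|\ge\|z\|/(40\kappa^2)$. Using (4.4) and Lemma 4.2 once more, we obtain
$$\sqrt m\|v'\|\ge\frac{\|z'\|}\kappa-\kappa\|e'\|\ge\frac{\|z'\|}{2\kappa},\qquad\sqrt m\|v\|\le2\kappa\|z\|.$$
Since $\|v\|=\|w\|$, this proves (4.2).

Condition (4.2) depends only on $\mathcal N$, and it fails with probability at most $Ce^{-cm^2}$. When it holds, Lemma 3.2 bounds the probability of a hole, given $(H,\mathcal N)$, by $e^{-c\rho^4m^2}$. ∎

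For $\rho\le\delta/2$, the iterates in Theorem 4.3 satisfy $\sigma_{\min}(T(\lambda_\ell))\ge\delta/4$ by (1.2). They are therefore not even approximate eigenvalues.

**Remark 4.4.** Section 4 of [1] discards eigenvalues of $T_\ell$ that are also eigenvalues of $W_\ell^*T_{11}V_\ell$. In exact arithmetic, this almost surely discards nothing in $|s|\le\rho$ before the first hole.

To see this, let $\Sigma=\tilde b^*U_{11}b$, an invertible strict contraction. Away from the interpolation points and $\lambda_*$, the proof of Lemma 2.2 turns the two eigenvalue conditions into $\det(\Gamma+P_i(s))=0$, where
$$P_1=\nu B^{-2}\tilde a\Sigma^{-*}a,\qquad P_2=\nu B^{-2}\tilde a\Sigma a\ne P_1.$$
The argument for (2.3) applies to both eigenvalue conditions. The trailing blocks of $\Gamma+P_i(s)$ express these conditions at step $\ell-1$, so they are invertible for all but finitely many $s$. That argument also excludes these finitely many points, the interpolation points, and $\lambda_*$. For every other $s$, Schur complements exhibit the two determinants as non-proportional irreducible polynomials in the new entries of $\Gamma$. Their common zeros have complex codimension two, so the union over $s$ is a null set.

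## 5. Upper Bounds on the Number of Iterations

We first show that the power $m^2$ in Theorem 4.3 is the correct one.

**Theorem 5.1 (Eventual termination).** *Apply the framework to (1.1) with $q\ge2$ and $\delta\le\rho_0$. If $L\ge Ce^{C\delta^2m^2}$ and (1.3) holds, then $\mathbb P\{\iota\le L\}\ge0.99-Cn^{-1/3}$.*

*Proof.* We work in the Gaussian model with $\rho=\delta$. Split $\Gamma$ into its first $m$ rows $\Gamma_+$ and the remaining rows $\Gamma_-$. Let $Z$ be a uniformly random orthonormal basis of $\ker\Gamma_-$. Put $\Theta=\Gamma_+Z$ and $S=[0,\Gamma_-^\dagger]\in\mathbb C^{N\times N}$, where $\dagger$ denotes the pseudoinverse. Then
$$\Gamma^{-1}=S+Z\Theta^{-1}(E_0^*-\Gamma_+S).$$
Writing $\tilde a=E_0\tilde a_0+D\tilde R_0$ as in Lemma 2.3, we obtain
$$F=(aZ)\,\Theta^{-1}(\tilde a_0-\Gamma_+SD\tilde R_0)+aSD\tilde R_0+\Delta.\tag{5.1}$$
Let $\mathcal T$ be the event that
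$$\|\Theta\|\le\chi\sqrt m,\quad\|\Gamma_+SD\|\le\chi,\quad\|DSD\|\le\frac\chi{\sqrt N},\quad\|DZ\|\le\chi\sqrt{\frac mN},\quad\sigma_{\min}(E^*Z)\ge\frac1\chi\sqrt{\frac mN}.$$

We first show that $\mathbb P(\mathcal T)\ge1-10^{-4}$ for an absolute constant $\chi\ge1$. For a Gaussian $G$ we have [8, Proposition 10.1]
$$\mathbb E\|A_1GA_2\|\le C(\|A_1\|\|A_2\|_F+\|A_1\|_F\|A_2\|).$$
By the polar decomposition and Jensen's inequality, the same holds with $G$ replaced by $\sqrt d$ times a Haar unitary of size $d$. The mean of the inverse Wishart matrix gives $\mathbb E\|S\|_F^2=(N-m)/m$, and Lemma 4.1 with $j=1$, $\alpha=m$ gives $\mathbb E\|S\|\le C\sqrt N/m$.

Right unitary invariance of $\Gamma_-^\dagger$ now yields $\mathbb E\|SD\|\le C/\sqrt m$ and $\mathbb E\|SD\|_F\le C$. Use the displayed inequality again, together with left invariance and the independence of $\Gamma_+$. It bounds the expectations of the first four norms in $\mathcal T$ by the stated quantities with $C$ in place of $\chi$, so Markov's inequality applies. The fifth condition follows from Lemma 4.1 and from $\sigma_{\min}(E^*Z)\ge\sigma_{\min}(E^*G)/\|G\|$ for $Z=G(G^*G)^{-1/2}$.

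Next, replace $\Gamma$ by $\Gamma\operatorname{diag}(Q,I)$ for an independent Haar unitary $Q$ of size $2m$. This preserves the law of $\Gamma$, all earlier steps, and the event $\mathcal T$. It turns $E_0^*Z$ into $Q_0(Z^*EE^*Z)^{1/2}$, where $Q_0$ is an independent $m\times m$ corner of a Haar unitary of size $2m$. The squared singular values of $Q_0$ have density proportional to $\prod_{i<l}(x_i-x_l)^2$ on $[0,1]^m$. By translation and scaling,
$$\mathbb P\{\sigma_{\min}(Q_0)^2\ge t\}=(1-t)^{m^2}=:\eta.$$

Choose $\sqrt t=100\chi^3\varepsilon=C\delta$, with $\rho_0$ so small that $t\le1/2$. Suppose that $\mathcal T$ holds and $\sigma_{\min}(Q_0)^2\ge t$. For all $|s|\le\delta$, the smallest singular value of the first term of (5.1) is at least
$$\Big(\frac{\sqrt t}{3\chi}-\varepsilon\chi\Big)\sqrt{\frac mN}\cdot\frac1{\chi\sqrt m}\cdot\frac16>\frac{5\chi\varepsilon}{\sqrt N}.$$
The other two terms together have norm at most $5\chi\varepsilon/\sqrt N$. So the step has a hole.

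Let $f_\ell$ be the probability of no hole in the first $\ell$ steps. We have shown that $f_{\ell-1}-f_\ell\ge\eta(f_{\ell-1}-10^{-4})$, and hence $f_L\le10^{-4}+e^{-\eta L}$. Since $\eta\ge e^{-C\delta^2m^2}$, the hypothesis ensures $\eta L\ge10$. Then $e^4f_L<0.01$, and Lemmas 2.1 and 2.4 complete the proof. ∎

For small $m$, the first reduced problem usually has a hole already.

**Theorem 5.2 (Small partition parameters).** *For (1.1) with fixed $m$, $q\ge2$, and $\delta<1$,*
$$\limsup_{n\to\infty}\mathbb P\{\iota>1\}\le\frac{2m\delta^2}{1-\delta^2}.$$

*Proof.* Take $L=1$, so that all poles are zero. By (2.2), $a$ and $\tilde a^T$ converge in probability to $a_\infty(s)=[I,sI,\dots,s^{q-1}I]$. Also $\Delta\to0$, and $\Gamma$ converges in law to a Gaussian matrix $G$. Thus $F$ converges in law, locally uniformly, to $F_\infty=a_\infty G^{-1}a_\infty^T$.

By unitary invariance, $F_\infty(s)$ has the law of $\big(\sum_{j<q}|s|^{2j}\big)F_\infty(0)$. Moreover, $\det F_\infty(0)$ is a ratio of Gaussian determinants, so its logarithm is integrable. By Jensen's formula, the expected number of zeros of $\det F_\infty$ in $|s|\le\delta$ is
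$$\delta\frac{\mathrm d}{\mathrm d\delta}\Big(m\log\sum_{j<q}\delta^{2j}\Big)\le\frac{2m\delta^2}{1-\delta^2}.$$
Having a zero in a closed disk is a closed condition. The claim follows from the portmanteau theorem and Lemma 2.2. ∎

**Corollary 5.3.** *Let $q\ge2$ and $0<\delta\le\rho_0$. For each $m$ and all sufficiently large $n$, the following hold for (1.1) with probability at least $0.9$.*

**(i)** *If $m\le\delta^{-2}/25$, then $\iota=1$.*

**(ii)** *If $m\ge C\delta^{-2}$, then $e^{c\delta^4m^2}\le\iota\le e^{C\delta^2m^2}$. Here $n\ge(qm)^3e^{3C\delta^2m^2}$ suffices.*

*Proof.* Part (i) follows from Theorem 5.2. For (ii), combine Theorem 5.1 with Theorem 4.3 for $\rho=\delta/2$ and $L=\lfloor e^{c\delta^4m^2}\rfloor$, with $c$ small enough. ∎

## 6. Concluding Remarks

On the problem (1.1), the behavior of the two-sided framework changes at $m\asymp\delta^{-2}$. For fixed small $\delta$ and sufficiently large $n$, the iteration count beyond this threshold is $\exp(\Theta(m^2))$. By Theorem 4.3, a partition parameter as small as $C\delta^{-2}\sqrt{\log n}$ forces at least $\lfloor n^{1/3}/(qm)\rfloor$ iterations with probability $1-O(n^{-1/3})$. The preference for small $m$ in [1] thus has a justification that involves neither rounding errors nor the cost of linear solves.

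The results concern one family of problems, exact arithmetic, and selection by distance to the target. We do not claim that the same mechanism caused the particular difficulties observed in [1]. Selection by residual, or filtering with a positive tolerance, is not covered by the lower bound. Indeed, on (1.1) the residual identifies $\lambda_*$ at once among the reduced eigenvalues in the unit disk.

Two questions remain open. One is the exact dependence on $\delta$ in the exponent, where our bounds give $\delta^4$ and $\delta^2$. The other is whether the same law holds for linear pencils, for which the analogue of $\Gamma$ has a block Hankel structure rather than independent entries.

## References

[1] R. Aziz, E. Mengi, and M. Voigt, *Derivative interpolating subspace frameworks for nonlinear eigenvalue problems*, arXiv:2006.14189.

[2] Z. Błocki, *Suita conjecture and the Ohsawa–Takegoshi extension theorem*, Invent. Math., 193 (2013).

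[3] J. Buckley, A. Nishry, R. Peled, and M. Sodin, *Hole probability for zeroes of Gaussian Taylor series with finite radii of convergence*, arXiv:1602.03076.

[4] B. Collins, *Product of random projections, Jacobi ensembles and universality problems arising from free probability*, Probab. Theory Related Fields, 133 (2005).

[5] J.-P. Demailly and J. Kollár, *Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds*, Ann. Sci. École Norm. Sup., 34 (2001).

[6] J. Duintjer Tebbens and G. Meurant, *Any Ritz value behavior is possible for Arnoldi and for GMRES*, SIAM J. Matrix Anal. Appl., 33 (2012).

[7] M. Embree, *Unstable modes in projection-based reduced-order models: How many can there be, and what do they tell you?*, arXiv:1801.00234.

[8] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).

[9] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*, AMS, 2009.

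[10] M. Krishnapur, *From random matrices to random analytic functions*, Ann. Probab., 37 (2009), arXiv:0711.1378.

[11] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[12] T. Ohsawa and K. Takegoshi, *On the extension of $L^2$ holomorphic functions*, Math. Z., 195 (1987).

[13] N. Shao, *Stabilizing the Rayleigh–Ritz procedure by randomization*, arXiv:2604.01037.

[14] S. J. Szarek, *Condition numbers of random matrices*, J. Complexity, 7 (1991).

[15] J. A. Tropp, *Randomized block Krylov methods for approximating extreme eigenvalues*, arXiv:2110.00649.
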